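# AN ELEMENTARY PROOF OF DESCENT FOR SWITCHED WASSERSTEIN AND FISHER–RAO MIXTURE UPDATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Lai, and Chen (2026) proposed an algorithm for Gaussian mixture variational inference in which each component takes either a Wasserstein or a Fisher–Rao step. Their main theorem gives descent of the Kullback–Leibler objective and an $O(N^{-1})$ stationarity bound under every switching rule. We give a short proof of this theorem, with the same hypotheses and the same constants in both conclusions. The analytic part is one Euclidean Taylor expansion, common to all components and to both geometries. The update formulas enter only through elementary matrix identities. Since the Taylor remainder is bounded by differentiating the Gaussian kernel, the argument also covers nonsmooth potentials of polynomial growth.

## 1. Introduction

Variational inference (VI) replaces an intractable distribution by the member of a simpler family that is closest in Kullback–Leibler (KL) divergence (Blei et al., 2017). For Gaussian mixtures, components are commonly moved by Wasserstein steps (Lambert et al., 2022) or by Fisher–Rao steps (Lin et al., 2019; Arenz et al., 2023). The switched algorithm of Wu et al. (2026) lets each component use either one. Its central guarantee, their Theorem 4.3, says that the objective decreases however these choices are made.

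Their proof gives each component its own frozen potential and bounds its Hessian through the Hessian of the log mixture density. Gaussian moment estimates turn this bound into smoothness in covariance-factor coordinates. Optimal factors and Talagrand's inequality then give a second smoothness estimate, relative to KL. Finally, each update is identified with the solution of a constrained proximal problem and combined with the matching estimate.

We show that Euclidean smoothness in the mean and covariance is enough. The paper makes three contributions:

- *One Taylor expansion.* A mixture density lies between its smallest and largest component densities, so its logarithm grows at most quadratically, whatever the weights. Gaussian averaging converts this growth bound into all the smoothness we need.
- *An algebraic treatment of the updates.* The explicit formulas show that the first-order gain of either step dominates its squared length divided by the stepsize. Eigenvalue clipping contributes only a term of favorable sign.
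- *Rough targets.* The same proof applies to measurable potentials of polynomial growth.

**Related work.** The theorem is due to Wu et al. (2026), and theirs is the only earlier proof we know. We keep their outer structure: a separable upper bound, going back to Arenz et al. (2020; 2023), the mirror-descent identity for the weights (Beck and Teboulle, 2003), and a telescoping sum. We do not revisit their results for a single Gaussian. Other descent results for mixtures include Huix et al. (2024), for equal weights and fixed covariances, and Cao et al. (2026), for natural-gradient updates under a relative smoothness hypothesis.

Moving derivatives onto a Gaussian kernel is the standard device of Gaussian smoothing (Nesterov and Spokoiny, 2017). Sun et al. (2025) use Stein's lemma similarly to prove smoothness of mean-field Gaussian VI on compact parameter sets. Our sign argument for clipping is the usual normal-cone inequality of projected gradient methods; see Guilmeau et al. (2026) for clipping as a projection in natural-gradient VI. The coupling we use for the Wasserstein step comes from the forward–backward literature (Wibisono, 2018; Salim et al., 2020; Diao et al., 2023), and Wu et al. use it in factor form. What we add is the reduction of both geometries to one Euclidean estimate.

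## 2. Gaussian mixture VI and the switched algorithm

2.1. **Problem setup.** The target is a probability density $\pi=Z^{-1}e^{-V}$ on $\mathbb R^d$, and the objective is $\mathcal F(q):=\mathrm{KL}(q\|\pi)$.

**Assumption 2.1** (Smoothness). There is $\beta>0$ with $\|\nabla^2V(\theta)\|_{\mathrm{op}}\le\beta$ at every $\theta\in\mathbb R^d$.

For $x=(m,C)$, let $\varphi_x$ be the density of $\mathcal N(m,C)$, and put $\|x\|^2:=\|m\|^2+\|C\|_{\mathrm F}^2$. Symmetric matrices carry the inner product $\langle A,B\rangle:=\mathrm{Tr}(AB)$. Covariances are kept in the box
$$\mathcal C:=\{C:\mu_-I\preceq C\preceq\mu_+I\},\qquad 0<\mu_-<\mu_+<\infty .$$
A mixture $q=\sum_{k=1}^Kw_kq_k$, with positive weights and components $q_k=\varphi_{x_k}$, has the statistics
$$\ell_k:=\mathbb E_{q_k}\Big[\log\frac\pi q\Big],\qquad g_k:=\mathbb E_{q_k}\Big[\nabla_\theta\log\frac\pi q\Big],\qquad H_k:=\mathbb E_{q_k}\Big[\nabla_\theta^2\log\frac\pi q\Big].$$

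2.2. **Component and weight updates.** Let $x=(m,C)$ with $C\in\mathcal C$, let $g\in\mathbb R^d$, and let $H$ be symmetric. In each formula below, $(e_i)$ is an orthonormal eigenbasis of the matrix being expanded.

The *Wasserstein step* of size $\eta$ sets $M:=I+\eta(H-C^{-1})$ and
$$m':=m+\eta g,\qquad MCM=\sum_is_ie_ie_i^\top,\qquad \hat c_i:=\tfrac12\Big(s_i+2\eta+\sqrt{s_i(s_i+4\eta)}\Big).\tag{2.1}$$
The *Fisher–Rao step* of size $\tau$ sets $P:=(1+\tau)C^{-1}-\tau H$ and
$$m':=m+\tau Cg,\qquad P=\sum_ip_ie_ie_i^\top,\qquad \hat c_i:=\begin{cases}(1+\tau)/p_i,&p_i>0,\\+\infty,&p_i\le0.\end{cases}\tag{2.2}$$
Either step returns $x'=(m',C')$, where
$$C':=\sum_ic_ie_ie_i^\top,\qquad c_i:=\min\{\mu_+,\max\{\mu_-,\hat c_i\}\}.\tag{2.3}$$

The switched algorithm (Wu et al., 2026, Algorithm 1) starts from a mixture $q_0$ with positive weights and covariances in $\mathcal C$. At iteration $n$ it computes the statistics $\ell_{n,k},g_{n,k},H_{n,k}$ of $q_n=\sum_kw_{n,k}q_{n,k}$ and partitions the indices into sets $\mathcal I_n^{\mathsf W}$ and $\mathcal I_n^{\mathsf{FR}}$. Using $(g_{n,k},H_{n,k})$, component $k$ takes a Wasserstein step of size $\eta_{n,k}$ if $k\in\mathcal I_n^{\mathsf W}$, and a Fisher–Rao step of size $\tau_{n,k}$ otherwise. The new weights are
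$$w_{n+1,k}\propto w_{n,k}\exp(\nu_n\ell_{n,k}).\tag{2.4}$$

## 3. Descent and stationarity in Euclidean coordinates

3.1. **Two one-step estimates.** We measure a move from $x$ to $x'$ by its *first-order gain*
$$\Gamma:=g^\top(m'-m)+\tfrac12\langle H,C'-C\rangle .$$
Fix $R<\infty$, and let $\Omega:=\{(m,C):\|m\|\le R,\ C\in\mathcal C\}$. This set is compact and convex. The first estimate does not involve the algorithm.

**Proposition 3.1** (Euclidean upper bound). *Under Assumption 2.1, there is $L=L(\beta,\mu_-,\mu_+,d,R)>0$ with the following property. Let $q=\sum_kw_k\varphi_{x_k}$ and $q'=\sum_kw'_k\varphi_{x'_k}$ have positive weights and parameters in $\Omega$. Let $\ell_k,g_k,H_k$ be the statistics of $q$, and let $\Gamma_k$ be the corresponding gain from $x_k$ to $x_k'$. Then $\|H_k-C_k^{-1}\|_{\mathrm{op}}\le L$ for every $k$, and*
$$\mathcal F(q')-\mathcal F(q)\le\mathrm{KL}(w'\|w)-\sum_k(w'_k-w_k)\ell_k-\sum_kw'_k\big(\Gamma_k-L\|x'_k-x_k\|^2\big).\tag{3.1}$$

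The second estimate does not involve the target.

**Proposition 3.2** (Gain of a clipped step). *Put $\gamma:=\max\{1,12d\mu_+,2\mu_+^2\}$. Let $C\in\mathcal C$, and let $m$, $g$, and the symmetric matrix $H$ be arbitrary.*

(1) ***Fisher–Rao.*** *Every step of size $\tau>0$ satisfies*
$$\mathrm{KL}(\varphi_{x'}\|\varphi_x)\le\tau\Gamma,\qquad\|x'-x\|^2\le\gamma\tau\Gamma .$$

(2) ***Wasserstein.*** *Every step of size $\eta>0$ with $M\succeq\frac23I$ satisfies*
$$W_2^2(\varphi_{x'},\varphi_x)\le3\eta\Gamma,\qquad\|x'-x\|^2\le\gamma\eta\Gamma .$$

3.2. **The descent theorem.** For small stepsizes, Proposition 3.2 makes each remainder in (3.1) at most a quarter of the corresponding gain. To stay in $\Omega$, we use the same hypothesis as Wu et al. (2026).

**Assumption 3.3** (Bounded means). The iterates obey $\|m_{n,k}\|\le R$ for every $n$ and $k$.

Stationarity is measured by
$$\mathcal R_n:=\sum_{k\in\mathcal I_n^{\mathsf W}}w_{n+1,k}\frac{W_2^2(q_{n+1,k},q_{n,k})}{\eta_{n,k}^2}+\sum_{k\in\mathcal I_n^{\mathsf{FR}}}w_{n+1,k}\frac{\mathrm{KL}(q_{n+1,k}\|q_{n,k})}{\tau_{n,k}^2}+\frac{\mathrm{KL}(w_n\|w_{n+1})}{\nu_n^2}.$$

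**Theorem 3.4** (Descent and stationarity; Wu et al., 2026, Theorem 4.3). *Let Assumptions 2.1 and 3.3 hold. There are $\bar\eta,\bar\tau>0$, determined by $\beta,\mu_-,\mu_+,d,R$ alone, with the following property. For all stepsizes $\eta_{n,k}\in(0,\bar\eta]$, $\tau_{n,k}\in(0,\bar\tau]$, $\nu_n\in(0,1]$, and all partitions, adaptive or not,*
$$\begin{aligned}\mathcal F(q_n)-\mathcal F(q_{n+1})\ge{}&\sum_{k\in\mathcal I_n^{\mathsf W}}\frac{w_{n+1,k}}{4\eta_{n,k}}W_2^2(q_{n+1,k},q_{n,k})\\&+\sum_{k\in\mathcal I_n^{\mathsf{FR}}}\frac{w_{n+1,k}}{2\tau_{n,k}}\mathrm{KL}(q_{n+1,k}\|q_{n,k})+\frac{\mathrm{KL}(w_n\|w_{n+1})}{\nu_n}.\end{aligned}\tag{3.2}$$
*If every stepsize used is also at least $h>0$, then*
$$\min_{0\le n<N}\mathcal R_n\le\frac{4\big(\mathcal F(q_0)-\mathcal F_{\inf}\big)}{Nh},\tag{3.3}$$
*where $\mathcal F_{\inf}$ is the infimum of $\mathcal F$ over mixtures with positive weights and covariances in $\mathcal C$.*

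Appendix A contains the whole proof. The only property of $W_2$ it uses is that any coupling gives an upper bound. It needs no estimate of $\nabla^2\log q$ uniform in $q$, no optimal transport map, no Talagrand inequality, and no proximal characterization of the updates. As in the original proof, the constant $L$ is not computed, and we do not claim larger admissible stepsizes.

3.3. **Beyond smooth targets.** Assumption 2.1 enters the estimates only through a growth bound. For nondifferentiable $V$, define $(g_k,\frac12H_k)$ as the gradient at $x_k$ of $x\mapsto\mathbb E_{\varphi_x}[\log(\pi/q)]$, with $q$ held fixed. Under Assumption 2.1 this agrees with Section 2.1, by (A.3) below.

**Corollary 3.5** (Polynomial growth). *Theorem 3.4 remains true if Assumption 2.1 is replaced by the following condition: $V$ is measurable and differs from an affine function by at most $\beta(1+\|\theta\|^p)$, for some $p\ge2$. The thresholds then depend on $p$ as well.*

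This condition includes the quartic circle and Rosenbrock potentials tested by Wu et al. (2026, Appendix F), whose Hessians are unbounded.

## 4. Conclusions

Switching preserves descent because both steps improve the same linear function of the mean and covariance, by more than the same Taylor remainder can cost. The argument extends to any other component update that stays in $\Omega$ and satisfies $\|x'-x\|^2\le\Gamma/(4L)$. Like the original theorem, it assumes bounded means and exact statistics.

## Appendix

Appendix A proves the two propositions and Theorem 3.4. Appendix B proves Corollary 3.5 and recovers two further facts about the updates. The theorem does not depend on Appendix B.

## Appendix A. Proof of descent and stationarity

A.1. **The Euclidean upper bound.**

*Proof of Proposition 3.1.* Define one function for all components,
$$\ell(x):=\int\varphi_x(\theta)\log\frac{\pi(\theta)}{q(\theta)}\,\mathrm d\theta,\qquad\text{so that }\ell(x_k)=\ell_k .$$

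*Derivative bounds.* The function $\log\varphi_x(\theta)$ is a quadratic polynomial in $\theta$ with coefficients smooth in $x$. Hence each $x$-derivative of $\varphi_x$ is $\varphi_x$ times a polynomial in $\theta$ with coefficients smooth in $x$. By compactness, there is $b=b(\mu_-,\mu_+,d,R)$ such that, for all $\theta$ and all $x$ in a neighborhood of $\Omega$,
$$|\log\varphi_x(\theta)|\le b(1+\|\theta\|^2),\qquad\|\nabla_x^j\varphi_x(\theta)\|\le b\,e^{-\|\theta\|^2/b}\quad(j=0,1,2).\tag{A.1}$$
Since $\min_k\varphi_{x_k}\le q\le\max_k\varphi_{x_k}$, the first bound also holds for $|\log q|$. By Assumption 2.1, $\log\pi$ is within $\frac\beta2\|\theta\|^2$ of its affine Taylor polynomial $a(\theta)$ at the origin. Therefore
$$\ell(x)=a(m)+\int\varphi_x(\theta)f(\theta)\,\mathrm d\theta,\qquad|f(\theta)|\le(b+\beta)(1+\|\theta\|^2),\tag{A.2}$$
where $f:=\log(\pi/q)-a$. By (A.1) we may differentiate twice under the integral. This bounds $\nabla_C\ell$ and $\nabla_x^2\ell$ on $\Omega$ in terms of $b,\beta,d$ alone, because $a(m)$ contributes to neither.

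The Gaussian density satisfies $\nabla_m\varphi_x=-\nabla_\theta\varphi_x$ and $\nabla_C\varphi_x=\frac12\nabla_\theta^2\varphi_x$. Integration by parts gives the classical Bonnet–Price formulas
$$\nabla_m\ell(x_k)=g_k,\qquad\nabla_C\ell(x_k)=\tfrac12H_k.\tag{A.3}$$
There are no boundary terms, since $\log(\pi/q)$ and its first two derivatives have polynomial growth. (At each point, $\nabla q/q$ and $\nabla^2q/q$ are convex combinations of $K$ fixed polynomials.) Thus the bound on $\nabla_C\ell$, together with $\|C_k^{-1}\|_{\mathrm{op}}\le1/\mu_-$, gives the first claim.

*Taylor expansion.* The function $\mathrm{KL}(\varphi_x\|\varphi_y)$ is smooth in $(x,y)$, so its second derivatives are bounded on $\Omega\times\Omega$. Its value and gradient vanish at $x=y$. Taylor's theorem on the segment from $x_k$ to $x'_k$, with (A.3), now gives
$$\mathrm{KL}(\varphi_{x'_k}\|\varphi_{x_k})-\ell(x'_k)\le-\ell_k-\Gamma_k+L\|x'_k-x_k\|^2\tag{A.4}$$
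for a sufficiently large $L=L(\beta,\mu_-,\mu_+,d,R)$.

*Summation.* Jensen's inequality for $t\log t$ gives the pointwise log-sum inequality
$$q'\log\frac{q'}q\le\sum_kw'_k\varphi_{x'_k}\log\frac{w'_k\varphi_{x'_k}}{w_k\varphi_{x_k}}.$$
Integrating it, we obtain
$$\mathcal F(q')=\mathrm{KL}(q'\|q)-\sum_kw'_k\ell(x'_k)\le\mathrm{KL}(w'\|w)+\sum_kw'_k\Big[\mathrm{KL}(\varphi_{x'_k}\|\varphi_{x_k})-\ell(x'_k)\Big].$$
(The right side is the separable bound of Wu et al. in another form.) Insert (A.4) and subtract $\mathcal F(q)=-\sum_kw_k\ell_k$ to get (3.1). □

A.2. **The gain of a clipped step.**

*Proof of Proposition 3.2.* Write $u:=m'-m$ and $\Delta:=C'-C$. Since $C^{-1}-C'^{-1}=C^{-1}\Delta C'^{-1}$,
$$\delta:=\langle C^{-1}-C'^{-1},\Delta\rangle=\|C^{-1/2}\Delta C'^{-1/2}\|_{\mathrm F}^2\ge\|\Delta\|_{\mathrm F}^2/\mu_+^2.\tag{A.5}$$

*Clipping.* For $c>0$, set
$$\psi_i(c):=\frac{1+\tau}c-p_i\quad\text{(Fisher–Rao)},\qquad\psi_i(c):=\sqrt{\frac{s_i}c}+\frac\eta c-1\quad\text{(Wasserstein)}.$$
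In both cases $\psi_i(c)$ has the sign of $\hat c_i-c$. For the Wasserstein step, this holds because $\psi_i$ is strictly decreasing and $\sqrt{\hat c_i}=\frac12(\sqrt{s_i}+\sqrt{s_i+4\eta})$ solves $t^2=\sqrt{s_i}\,t+\eta$.

By (2.3), $\psi_i(c_i)>0$ forces $c_i=\mu_+$, and $\psi_i(c_i)<0$ forces $c_i=\mu_-$. Hence $A:=\sum_i\psi_i(c_i)e_ie_i^\top$ satisfies
$$\langle A,C'-D\rangle=\sum_i\psi_i(c_i)\,(c_i-e_i^\top De_i)\ge0\qquad\text{for every }D\in\mathcal C.\tag{A.6}$$
In particular, $\langle A,\Delta\rangle\ge0$.

*Fisher–Rao.* Here $A=(1+\tau)C'^{-1}-P$, which rearranges to
$$\tau H=A+(1+\tau)(C^{-1}-C'^{-1}).\tag{A.7}$$
Pairing with $\Delta$ and using $\tau g=C^{-1}u$ gives
$$\tau\Gamma\ge u^\top C^{-1}u+\tfrac12\delta .$$
By (A.5), the right side is at least $\|x'-x\|^2/\gamma$. It is also at least $\mathrm{KL}(\varphi_{x'}\|\varphi_x)$, because the log-determinants in the Gaussian KL formula cancel in the sum
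$$\mathrm{KL}(\varphi_{x'}\|\varphi_x)+\mathrm{KL}\big(\mathcal N(0,C)\,\|\,\mathcal N(0,C')\big)=\tfrac12u^\top C^{-1}u+\tfrac12\delta .$$

*Wasserstein.* Let $B:=\sum_i\sqrt{s_i/c_i}\,e_ie_i^\top\succ0$. Then $BC'B=MCM$ and $A=B+\eta C'^{-1}-I$, so
$$\eta H=A+\eta(C^{-1}-C'^{-1})+(M-B).\tag{A.8}$$
Take $Y\sim\mathcal N(0,C')$ and $X:=M^{-1}BY$, so that $X\sim\mathcal N(0,C)$. The relation $MX=BY$ can be written as
$$(M-B)(Y+X)=(M+B)(Y-X).$$
Take the inner product with $Y-X$ and then the expectation. Since $M-B$ is symmetric,
$$\langle M-B,\Delta\rangle=\mathbb E\big[(Y-X)^\top(M+B)(Y-X)\big]\ge\tfrac23\,\mathbb E\|Y-X\|^2.\tag{A.9}$$
Pairing (A.8) with $\Delta$ and using $\eta g=u$ therefore gives
$$\eta\Gamma\ge\|u\|^2+\tfrac13\,\mathbb E\|Y-X\|^2 .$$
The coupling $(m'+Y,\,m+X)$ shows that $W_2^2(\varphi_{x'},\varphi_x)\le\|u\|^2+\mathbb E\|Y-X\|^2\le3\eta\Gamma$.

Finally, $\Delta=\mathbb E[(Y-X)Y^\top+X(Y-X)^\top]$, and both $\mathbb E\|X\|^2$ and $\mathbb E\|Y\|^2$ are at most $d\mu_+$. Cauchy–Schwarz gives $\|\Delta\|_{\mathrm F}^2\le4d\mu_+\,\mathbb E\|Y-X\|^2$, and so $\|x'-x\|^2\le\gamma\eta\Gamma$. □

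A.3. **Combining the estimates.**

*Proof of Theorem 3.4.* Set $\bar\eta=\bar\tau:=1/(4\gamma L)$. The parameters of $q=q_n$ and $q'=q_{n+1}$ lie in $\Omega$ by (2.3) and Assumption 3.3, so Proposition 3.1 applies. In particular, each Wasserstein step has $M\succeq(1-\bar\eta L)I\succeq\frac34I$.

For either kind of step, Proposition 3.2 gives $L\|x'_k-x_k\|^2\le\Gamma_k/4$, and then
$$\Gamma_k-L\|x'_k-x_k\|^2\ge\tfrac34\Gamma_k\ge\begin{cases}W_2^2(q_{n+1,k},q_{n,k})/(4\eta_{n,k}),&k\in\mathcal I_n^{\mathsf W},\\[2pt]\mathrm{KL}(q_{n+1,k}\|q_{n,k})/(2\tau_{n,k}),&k\in\mathcal I_n^{\mathsf{FR}}.\end{cases}$$
By (2.4), $\nu_n\ell_k-\log(w'_k/w_k)$ does not depend on $k$. Since $\nu_n\le1$,
$$\sum_k(w'_k-w_k)\ell_k=\frac{\mathrm{KL}(w'\|w)+\mathrm{KL}(w\|w')}{\nu_n}\ge\mathrm{KL}(w'\|w)+\frac{\mathrm{KL}(w\|w')}{\nu_n}.$$
Substituting these two bounds into (3.1) proves (3.2).

If every stepsize used is at least $h$, the right side of (3.2) is at least $h\mathcal R_n/4$. Summing over $0\le n<N$ and using $\mathcal F(q_N)\ge\mathcal F_{\inf}$ proves (3.3). □

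## Appendix B. Further consequences

B.1. **Polynomial growth.**

*Proof of Corollary 3.5.* In (A.2), the bound on $f$ becomes $b(1+\|\theta\|^2)+\beta(1+\|\theta\|^p)$, which is still integrable against $e^{-\|\theta\|^2/b}$. Equation (A.3) now holds by definition. No other step uses Assumption 2.1. □

B.2. **Zeros of the residual.** Our identities also recover Lemma C.4 of Wu et al. (2026). Under the conditions of Theorem 3.4, $\mathcal R_n=0$ exactly when the first-order conditions of the constrained problem hold: the $\ell_{n,k}$ are all equal, and every component satisfies
$$g=0,\qquad\langle H,D-C\rangle\le0\quad\text{for all }D\in\mathcal C.\tag{B.1}$$

Indeed, (2.4) fixes the weights exactly when the $\ell_{n,k}$ are equal. Condition (B.1) gives $\Gamma\le0$, so $x'=x$ by Proposition 3.2. Conversely, suppose $x'=x$. Then $g=0$. For a Fisher–Rao step, (A.7) gives $\tau H=A$. For a Wasserstein step, (A.9) forces $X=Y$, hence $M=B$, and (A.8) gives $\eta H=A$. In both cases (A.6) yields (B.1).

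B.3. **Agreement with the proximal formulation.** Wu et al. (2026, Lemma 2.5) derive the covariance formulas (2.1)–(2.3) by minimizing, over $D\in\mathcal C$,
$$\langle P,D\rangle-(1+\tau)\log\det D\qquad\text{or}\qquad W_2^2\big(\mathcal N(0,D),\mathcal N(0,MCM)\big)-\eta\log\det D .$$
If these problems are taken as the definition of the algorithm, the formulas follow from (A.6) under the conditions of Theorem 3.4.

The first objective is strictly convex and has gradient $-A$ at $C'$. For the second, apply $2y^\top z\le y^\top By+z^\top B^{-1}z$ to an arbitrary coupling. This gives the lower bound
$$\langle I-B,D\rangle+\langle I-B^{-1},MCM\rangle-\eta\log\det D,$$
with equality at $D=C'$, as the coupling $z=By$ shows. This lower bound is also strictly convex with gradient $-A$ at $C'$. By (A.6), $C'$ is the unique constrained minimizer in both cases.
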